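# On the Weight Dynamics of Elman Networks: Exact Gradient or Arbitrary Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online training of an Elman network (EN) seldom uses the exact gradient. Elman backpropagation (EBP) keeps only the current time step, truncated backpropagation through time keeps a fixed window, and discounted traces attenuate the past. Each rule multiplies the contribution of lag $j$ by a number $w_j$. This paper determines, for every bounded sequence $w_j$, the closure of the set of mean updates that the rule can have. The setting is a single-output tanh EN of any size with generic contractive weights. If $w_j$ is constant, the mean hidden-layer update is a multiple of the gradient. In every other case, a choice of training data makes it approximate any prescribed smooth vector field on any compact set. If the field has a trapping region, the online algorithm, started there with small output weights and small learning rates, is with high probability an approximate trajectory of the field for all time. A sufficiently small dead zone does not change this. The data can be independent inputs with a noise-free target, a scalar sequence to be predicted, or, given at least two inputs, a periodic sequence that one neuron fits exactly. The data are constructed for the purpose, and no bound on their complexity is given.**

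***Index Terms*—Dead zone, Elman networks (ENs), mean dynamics, truncated backpropagation, universality, weight convergence.**

## I. Introduction

An Elman network (EN) [1] returns its hidden state to its input, so the present output depends on the weights through every earlier time step. Real-time recurrent learning (RTRL) [2] accounts for all of these steps at a high cost. Elman backpropagation (EBP) [1] accounts for one of them, and truncated backpropagation through time (BPTT) [3] for a fixed number. It is natural to expect the cheaper rules to behave like gradient descent when the network forgets quickly and the learning rate is small.

Kuan *et al.* [4] analyzed recurrent learning with restrictions that keep the weights bounded. Song [5], whose paper is our starting point, asked for weight convergence of ENs without a boundedness assumption. He proposed an extension of EBP with an adaptive dead zone and gave a Lyapunov argument for it. Massé and Ollivier [6] later proved local convergence of RTRL and of truncated BPTT with a growing window. Lam *et al.* [7] proved that RTRL drives the expected gradient norm to zero for a class of contractive networks. For a fixed window, Aicher *et al.* [8] and Schiller and Müller [9] bounded the gradient bias and derived descent and approximate stationarity guarantees. On the negative side, truncation can reverse the sign of a derivative [10], and Tallec and Ollivier [11] exhibited a linear one-parameter system on which it causes divergence. These results bound the size of the bias or give instances of its effect. They do not say how much of the structure of gradient descent survives.

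This paper shows that, for the hidden layer, none of it need survive. For single-output tanh ENs with generic contractive weights, we prove the following.

- Every bounded weighting of the lags belongs to one of three types. For each type we identify the closure of the possible mean updates (Theorems 1 and 2).
- For every nonconstant weighting and every flow with a trapping region, there are data on which the online algorithm approximately follows that flow forever. The initial output weights, learning rates, and dead zone must be small, and all weights are trained (Theorem 3).
- In particular, for any initial density of contractive hidden weights and zero initial output weights, there are data on which the weights, with high probability, stay bounded and never converge (Example 1).

The conclusions hold for a single neuron, for arbitrarily weak feedback, and for a rule that misweights only one lag by an arbitrarily small amount.

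The mechanism is that a truncated rule does not differentiate the context. The remote past can therefore multiply an update by a function of the weights, without the extra term that the product rule would supply. We show that saturating input pulses produce products of such functions, and that these products span a dense algebra.

The statement is modeled on the Sonnenschein–Mantel–Debreu theorem in economics [12] and on the universality of replicator dynamics in games [13]. The use of duality follows Cybenko [14], and identifying neurons by complex poles follows Fefferman [15]. See also [16] for identifiability of recurrent networks. The passage from mean updates to the online algorithm is the usual averaging method [17].

Section II defines the network, the training rules, and the data. Section III states and proves the theorems. Section IV gives examples, and Section V concludes.

## II. ENs and Lag-Weighted Training Algorithms

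### A. EN Structure and Training Rules

The EN has $d\ge1$ inputs, $m\ge 1$ hidden neurons, and one output:

$$z(t)=Ah(t-1)+Bu(t)+b,\qquad h(t)=f(z(t)),\qquad \hat y(t)=g(c^Th(t)).\tag{1}$$

Here $f=\tanh$ acts componentwise. The output activation $g$ is smooth with $g'(0)=1$. Examples are the identity and the function $1/(1+e^{-4z})$ used in [5].

The hidden weights are $W=[A\ B\ b]$, regarded as a point of $\mathbb R^p$ with $p=m(m+d+1)$. Thus $z(t)=Wx(t)$, where $x(t)=(h(t-1),u(t),1)$. A single subscript on a weight matrix denotes a row. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the coordinate vectors, and $D(t)=\operatorname{diag}f'(z(t))$.

Fix a bounded real sequence $w=(w_0,w_1,\dots)$. The *lag-weighted sensitivity* is the linear map $S(t):\mathbb R^p\to\mathbb R^m$ given by

$$S(t)V=\sum_{j\ge0}w_j\,[D(t)A]\cdots[D(t-j+1)A]\,D(t-j)\,Vx(t-j).\tag{2}$$

With target $y(t)$, error $e(t)=y(t)-\hat y(t)$, and learning rate $\eta(t)$, the training rule is

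$$\begin{aligned}c(t+1)&=c(t)+\eta(t)\,e(t)\,g'(c(t)^Th(t))\,h(t),\\ W(t+1)&=W(t)+\eta(t)\,e(t)\,g'(c(t)^Th(t))\,S(t)^Tc(t).\end{aligned}\tag{3}$$

In online operation, (1) uses the current weights, each factor in (2) is the one stored at its time step, and the sum stops at $j=t$.

EBP is the case $w=(1,0,0,\dots)$. Truncated BPTT with window $k$ has $w_j=1$ for $j<k$ and $w_j=0$ otherwise. A discounted trace has geometrically decaying $w_j$, and RTRL has $w_j\equiv1$.

We allow $e(t)$ in (3) to be altered arbitrarily by at most $\Delta$. This covers any dead zone, fixed or adaptive, whose width stays below $\Delta$.

### B. Mean Updates and Training Data

We work on the open set

$$\Omega=\{W:\ \|A\|<1,\ \ A_{ij}\ne0\ \text{for all }i,j,\ \ 0<B_{11}<B_{21}<\dots<B_{m1}\},\tag{4}$$

where $\|A\|$ is the spectral norm. Permuting the neurons and changing their signs maps almost every $W$ with $\|A\|<1$ into $\Omega$.

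Freeze $W$ in a compact subset of $\Omega$ and let the inputs be bounded. Then (1) is a contraction, and each $W$-derivative of $h(t)$ obeys a linear recursion with the contracting matrix $D(t)A$. Hence $\Psi(t)=(h(t),S(t))$ has a steady state that is smooth in $W$. The influence of $u(t-j)$ on this steady state, and on each of its $W$-derivatives, decays exponentially in $j$.

For stationary or periodic data $(u,y^\circ)$, let $\mathbb E$ denote the steady-state average, and put

$$a=\mathbb E[y^\circ h],\qquad G=\mathbb E[y^\circ S],\qquad \Sigma=\mathbb E[hh^T],\qquad Q(c)=\mathbb E[(c^Th)S^Tc].\tag{5}$$

All four are functions of $W$. For a linear output and target $y^\circ$, the mean of (3) is

$$\dot c=a-\Sigma c,\qquad \dot W=G^Tc-Q(c),\tag{6}$$

and the mean loss is $\frac12\mathbb E[(y^\circ)^2]-c^Ta+\frac12c^T\Sigma c$. The terms $\Sigma$ and $Q$ depend only on the inputs. The target therefore acts on (6) only through the pair $(a,G)$.

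Let $\mathcal E$ be the space of all smooth pairs $(a,G)$ on $\Omega$, with uniform convergence of every derivative on compact sets. Write $\partial a$ for the derivative of $a$. Call a linear map $L:\mathbb R^p\to\mathbb R^m$ *local* if $(LV)_i$ depends only on the row $V_i$. Define a closed subspace $\mathcal V_w\subseteq\mathcal E$ as follows.

| Type | Lag weights | Pairs in $\mathcal V_w$ |
|---|---|---|
| 0 | $w_0=w_1=w_2=\cdots$ | $G=w_0\,\partial a$ |
| 1 | $w_0\ne w_1=w_2=\cdots$ | $G-w_1\,\partial a$ is local at every $W$ |
| 2 | all others | all of $\mathcal E$ |

RTRL has type 0 and EBP has type 1. Windows $k\ge2$ and discount factors in $(0,1)$ have type 2.

Fix any $\lambda\in(0,1)$, and any probability law $\nu$ on $\mathbb R^d$ whose support is compact and has nonempty interior. We use three kinds of data, each with a scale $\rho>0$.

- **D1 (independent inputs).** The $u(t)$ are independent with law $\nu$, and $y^\circ(t)=P(u(t),\dots,u(t-n))$ for a polynomial $P$. The target is $y=g(\rho y^\circ)$.
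- **D2 (one-neuron teacher, $d\ge2$).** The input is periodic, and $y^\circ=c^*h^*$, where $h^*$ is the periodic solution of $h^*(t)=f(\lambda h^*(t-1)+\beta^*u_2(t))$. The target is $y=g(\rho y^\circ)$, which the EN can reproduce with zero error.
- **D3 (one-step prediction, $d=1$).** The law $\nu$ has mean $g(0)$, the $\zeta(t)$ are independent with law $\nu$, and
$$u(t+1)=y(t)=g\big(\rho P(\zeta(t),\dots,\zeta(t-n))\big)+\zeta(t+1)-g(0).$$

We write $\Sigma_\nu$ and $Q_\nu$ for the moments under independent inputs with law $\nu$.

## III. Classification and Realization of the Weight Dynamics

### A. Identification Lemmas

A *word* is a finite input sequence $\omega=(u(1),\dots,u(r))$ with arbitrary letters in $\mathbb R^d$. Unless stated otherwise, a word is run from $h(0)=\mathbf 1$. Let $\Psi_\omega=(h(r),S(r))\in\mathcal E$, with (2) restricted to the steps of the word. Let $J_i(r)=\partial z_i(r)/\partial h_1(0)$.

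*Lemma 1:* Let $(\beta_j,p_j)$ be finitely many distinct real pairs with $\beta_j>0$, and let $q_{jl}$ be real affine functions. If

$$\sum_j\sum_{l=0}^2q_{jl}(s)f^{(l)}(\beta_js+p_j)$$

is constant on an interval, then all $q_{jl}$ vanish.

*Proof:* The identity extends meromorphically. Choose $j$ with $\beta_j$ largest, and put $s_0=(\mathrm i\pi/2-p_j)/\beta_j$. Only the terms with this $j$ can be singular at $s_0$, and $f^{(l)}$ contributes a pole of order $l+1$. Thus $q_{j2}(s_0)=0$. Since $s_0$ is not real, $q_{j2}\equiv0$. The same argument then removes $q_{j1}$ and $q_{j0}$. Repeat with the remaining pairs. ∎

*Lemma 2:* Fix $W\in\Omega$ and a neuron $i$.

(a) For every $r\ge1$, $J_i(r)\neq0$ on a dense set of words of length $r$.

(b) Let $r\ge2$. Use the weights $W+\xi q_tV$ at step $t$, where $q_t\in\mathbb R$, and let a dot denote $d/d\xi$ at $\xi=0$. If $\dot z_i(r)$ is the same for all words of length $r$, then $q_tV=0$ for $2\le t\le r-1$. If the common value is zero, then also $q_rV_i=0$.

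*Proof:* (a) The vector $J(r)=AD(r-1)A\cdots D(1)A\mathbf e_1$ is analytic in the word. Let every letter be $s\mathbf e_1$ and let $s\to\infty$. By (4), $D(t)/D_{11}(t)\to\mathbf e_1\mathbf e_1^T$. Hence $J_i(r)/\prod_{t<r}D_{11}(t)\to A_{i1}A_{11}^{r-1}\ne0$, so $J_i(r)$ is not identically zero.

(b) Write $V=[V^A\ V^B\ V^b]$. Then

$$\dot z_i(r)=q_r\big(V^A_if(z(r-1))+V_i^Bu(r)+V_i^b\big)+\sum_jA_{ij}f'(z_j(r-1))\,\dot z_j(r-1).$$

Varying $u(r)$ gives $q_rV_i^B=0$. Next add $s\mathbf e_1$ to $u(r-1)$. Then $z_j(r-1)$ has slope $B_{j1}$ in $s$, and $\dot z_j(r-1)$ is affine in $s$. Lemma 1 gives $q_rV_i^A=0$ and, since $A_{ij}\ne0$, also $\dot z_j(r-1)=0$ for all $j$ and all words. The common value is therefore $q_rV_i^b$. Now repeat the argument at steps $r-1,\dots,2$ for every neuron, with common value zero. ∎

For a word $\omega$ of length $r\ge1$ and a sign $\sigma=\pm1$, define

$$\Gamma_\omega^\sigma=n_\sigma J_1(r)\,e^{-2\sigma z_1(r)},\qquad n_\sigma=4\sigma A_{11}e^{-2\sigma A_1\mathbf 1-2b_1}\ne0.\tag{7}$$

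*Lemma 3:* The algebra $\mathcal A$ generated by the constants and the functions $\Gamma^\sigma_\omega$ is dense in $C^\infty(\Omega)$.

*Proof:* Nachbin's theorem [18] states that a real subalgebra of $C^\infty(\Omega)$ containing the constants is dense if it separates points and its differentials have no common nonzero null vector at any point. Wherever $J_1(r)\ne0$,

$$\Gamma^-_\omega/\Gamma^+_\omega=(n_-/n_+)\,e^{4z_1(r)}.\tag{8}$$

Suppose all $\Gamma^\sigma_\omega$ have zero derivative at $W$ in the direction $V$. By (8) and Lemma 2(a), the derivative of $z_1(3)$ in that direction does not depend on the word. Lemma 2(b) with $q_t\equiv1$ gives $V=0$.

Suppose all $\Gamma^\sigma_\omega$ agree at $W$ and $\tilde W$. Then, in the same way, $z_1(r)-\tilde z_1(r)$ does not depend on the word. For $r\ge2$, add $s\mathbf e_1$ to $u(r-1)$. The function

$$\sum_jA_{1j}f(B_{j1}s+z_j(r-1))-\sum_j\tilde A_{1j}f(\tilde B_{j1}s+\tilde z_j(r-1))$$

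is constant in $s$, and all its coefficients are nonzero. By Lemma 1, the two sums have the same pairs of slopes and offsets. The ordering in (4) then gives $z(r-1)=\tilde z(r-1)$.

For $r=2$ this yields $B=\tilde B$ and $h(1)=\tilde h(1)$. For $r=3$ it yields $(A-\tilde A)h(1)+b-\tilde b=0$ for every $u(1)$. Lemma 1 now gives $A=\tilde A$ and $b=\tilde b$. ∎

### B. Classification of the Mean Updates

*Theorem 1:* For every bounded $w$, the closed linear span of the $\Psi_\omega$ is $\mathcal V_w$.

*Proof:* *Step 1 (duality).* Unit lag weights give $S=\partial h$, and the lag-zero term of (2) is local. Hence $\Psi_\omega\in\mathcal V_w$.

If $w_j=w_\infty$ for all large $j$, the automorphism $(a,G)\mapsto(a,G-w_\infty\partial a)$ of $\mathcal E$ replaces $w$ by $w-w_\infty$ in both $\Psi_\omega$ and $\mathcal V_w$. It therefore suffices to treat two cases.

- Case A: there is $k\ge1$ with $w_j=0$ for all $j\ge k$.
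- Case B: there is $\ell\ge3$ with $w_{\ell+1}\ne w_\ell$.

Let $G_i\in\mathbb R^p$ represent $V\mapsto(GV)_i$. In both cases $\mathcal V_w$ consists of all smooth pairs with $G_i\in U_i$ for every $i$. Here $U_i$ is $\{0\}$ for type 0, the matrices supported in row $i$ for type 1, and $\mathbb R^p$ for type 2.

Suppose the span is not dense. By the Hahn–Banach theorem there are compactly supported distributions $\alpha_i$ (scalar) and $\mu_i$ (with values in $U_i$), not all zero, such that $\sum_i(\langle\alpha_i,a_i\rangle+\langle\mu_i,G_i\rangle)$ vanishes on every $\Psi_\omega$. Let $K\subset\Omega$ be the union of their supports. For smooth $\mathbb R^m$-valued $\Phi(W,V)$, put

$$M[\Phi]=\sum_i\big(\langle\alpha_i,\Phi_i(\cdot,0)\rangle+\langle\mu_i,\nabla_V\Phi_i(\cdot,0)\rangle\big).\tag{9}$$

This is a distribution with support $K\times\{0\}$.

For the rest of this proof, run every word with the weights $W+w_jV$ at lag $j$, that is, $j$ steps before its last step. Let $H_\omega(W,V)$ be the final state. Its value and $V$-derivative at $V=0$ form $\Psi_\omega$. Hence $M[H_\omega]=0$ for all $\omega$.

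*Step 2 (one pulse).* Let $\beta_*=\min_KB_{11}$. By (4) there is $\kappa>0$ such that $2B_{11}$ and all $B_{i1}$ with $i\ge2$ exceed $\beta_*+\kappa$ on $K$. Let $B^{(j)}$ be the input matrix of $W+w_jV$, and put $\beta_j=B^{(j)}_{11}$.

Let $\tilde M$ be any distribution supported in $K\times\{0\}$. Let $\Phi(W,V,h)$ and $z(W,V)$ be smooth, and let $\sigma=\pm1$. We claim that if

$$\tilde M\big[\Phi\big(W,V,f(z+\sigma sB^{(j)}\mathbf e_1)\big)\big]=0\quad\text{for all }s>0,$$

then, for every smooth $\chi$ supported in $(-\infty,\beta_*+\kappa)$,

$$\tilde M\big[\chi(\beta_j)\,e^{-2\sigma z_1}\,\partial_{h_1}\Phi(W,V,\sigma\mathbf 1)\big]=0.\tag{10}$$

Indeed, expanding $\tanh$ at infinity shows that the test function in the hypothesis equals

$$\Phi(W,V,\sigma\mathbf 1)-2\sigma e^{-2s\beta_j}e^{-2\sigma z_1}\partial_{h_1}\Phi(W,V,\sigma\mathbf 1)+O(e^{-2s(\beta_*+\kappa)})$$

near $K\times\{0\}$. The estimate also holds for each derivative in $(W,V)$, because the strict inequalities defining $\kappa$ absorb powers of $s$. Letting $s\to\infty$ shows that $\tilde M$ annihilates the first term.

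Regard the left side of (10), for arbitrary $\chi$, as a compactly supported distribution $\psi$ on the line. Its Laplace transform $\hat\psi(s)=\psi(e^{-2s\,\cdot})$ is then $O(e^{-2s(\beta_*+\kappa)})$ as $s\to+\infty$. The entire function $e^{2s(\beta_*+\kappa)}\hat\psi(s)$ has exponential type, is bounded on the positive real axis, and is polynomially bounded on the imaginary axis. The Phragmén–Lindelöf principle, applied in two quadrants, makes it polynomially bounded in the right half-plane. By the Paley–Wiener–Schwartz theorem [19, Th. 7.3.1], this bound implies $\operatorname{supp}\psi\subset[\beta_*+\kappa,\infty)$. This proves (10).

*Step 3 (a chain of pulses).* Fix $r\ge1$. Choose $\chi$ equal to 1 on $(-\infty,\beta_*+\kappa/4]$ and to 0 on $[\beta_*+\kappa/2,\infty)$, and put $M'=\chi(\beta_r)M$. By the product rule, $M'$ has the form (9), with coefficients $\alpha_i'$ and $\mu_i'=\chi(B_{11})\mu_i$. These agree with $\alpha_i,\mu_i$ where $B_{11}<\beta_*+\kappa/4$. Hence $M'\ne0$.

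Consider the concatenation $(0)\,\omega_n\cdots\omega_1\omega_0$ of nonempty words, read from left to right, where $\omega_0$ has length $r$. A *pulse* of sign $\sigma$ adds $\sigma s\mathbf e_1$ to a letter. Use a pulse of sign $\sigma_l$ on the last letter of $\omega_l$ for $1\le l\le n$, and one of sign $\sigma_{n+1}$ on the initial letter $0$. Take $\sigma_1=\sigma_{n+1}=+1$.

Apply Step 2 to these pulses one at a time, latest first. The first application, at lag $r$, replaces $M$ by $M'$. In the later ones, take a cutoff equal to 1 on $(-\infty,\beta_*+3\kappa/4]$, which leaves $M'$ unchanged. Each later application differentiates the exponential produced by the previous one and produces a new exponential. The result is

$$M'[R\,\gamma_1\cdots\gamma_n\,Y]=0,\tag{11}$$

where

$$R_i=f'(z_i(r))J_i(r),\qquad \gamma_l=\partial_{h_1}e^{-2\sigma_lZ_l(h)}\big|_{h=\sigma_{l+1}\mathbf 1},\qquad Y=e^{-2A_1\mathbf 1-2b_1}.$$

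Here $R$ is computed from $\omega_0$, and $Z_l(h)$ is the last value of $z_1$ when $\omega_l$ is run from the state $h$. Every factor uses the weights $W+w_jV$ of the lags that it occupies.

Two kinds of segment start after a positive pulse and end with one, so they can be concatenated freely.

- The single letter $0$ contributes $I=-2A_{11}e^{-2A_1\mathbf 1-2b_1}\neq0$.
- A word $\omega$ with a pulse of sign $\sigma$, followed by the letter $0$, contributes $\Gamma^\sigma_\omega$.

We now deduce $M'=0$, a contradiction. We use the following fact. A vector-valued distribution is zero if its scalar product with each member of a family of smooth vector functions is zero and the family spans at every point. To see this, choose a local basis from the family and invert it.

*Step 4 (Case A).* Take $r=k+1$. All factors of (11) except $R$ lie at lags where $w_j=0$, so they do not depend on $V$. Thus $M'[R\varphi Y]=0$ for all $\varphi\in\mathcal A$ and, by Lemma 3, for all $\varphi\in C^\infty(\Omega)$. Since $Y>0$,

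$$\sum_i\big(R_i\alpha_i'+\nabla_VR_i\cdot\mu_i'\big)=0\quad\text{at }V=0,\text{ for every }\omega_0.$$

It remains to check spanning. Fix $W$. Suppose that numbers $\bar\alpha_i$ and matrices $V^{(i)}\in U_i$ satisfy the same relation for every $\omega_0$. In the $i$th summand, let a dot denote the $V$-derivative in the direction $V^{(i)}$. With all quantities taken at step $r$, the relation reads

$$\sum_i\big[f'(z_i)(\bar\alpha_iJ_i+\dot J_i)+f''(z_i)J_i\dot z_i\big]=0.$$

Add $s\mathbf e_1$ to the last letter. Then $J_i$ and $\dot J_i$ are constant in $s$, and $\dot z_i$ is affine. Lemma 1 gives $J_i\dot z_i=0$ and $\bar\alpha_iJ_i+\dot J_i=0$. By Lemma 2(a), $\dot z_i(r)=0$ for all words.

Lemma 2(b) with $q_t=w_{r-t}$ now gives $w_jV^{(i)}=0$ for $1\le j\le k-1$, and $w_0V^{(i)}_i=0$. For each of the three types, this and $V^{(i)}\in U_i$ force $V^{(i)}=0$. Then $\dot J_i=0$, so $\bar\alpha_i=0$. Hence $M'=0$.

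*Step 5 (Case B).* Take $r=1$, and let $\omega$ have length $\ell$. Immediately before $\omega_0$, place the segments of $\Gamma_\omega^\sigma$ and $I$ in either order. Let $P_1$ be the product of these two factors when $I$ comes later, and $P_2$ the product when $I$ comes earlier. All other factors of (11) occupy the same lags in both arrangements, and $P_1=P_2$ at $V=0$. Subtracting the two instances of (11) gives

$$\sum_i\big\langle\mu_i',\,R_i\,\varphi\,Y\,\nabla_V(P_1-P_2)\big\rangle=0\quad\text{at }V=0.$$

This holds for all $\varphi\in\mathcal A$, and hence for all smooth $\varphi$. By Lemma 1, the vectors $R=(A_{i1}f'(z_i(1)))_i$ span $\mathbb R^m$ at each $W$. Therefore $\nabla_V(P_1-P_2)\cdot\mu_i'=0$ for every $i$, $\omega$, and $\sigma$.

Fix $W$, and suppose that $V$ is orthogonal to all these gradients. Where $J_1(\ell)\ne0$, the logarithmic derivatives of $P_1$ and $P_2$ in the direction $V$ agree. Subtract this equality for $\sigma=+1$ from the one for $\sigma=-1$, and use (8). The difference between the derivatives of $z_1(\ell)$ in the two arrangements is then independent of $\omega$, first on a dense set of words and then on all of them.

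Step $t$ of $\omega$ lies at lag $\ell+3-t$ in $P_1$ and at lag $\ell+2-t$ in $P_2$. So this difference is $\dot z_1(\ell)$ of Lemma 2(b), with $q_t=w_{\ell+3-t}-w_{\ell+2-t}$. Since $q_2\ne0$ and $2\le\ell-1$, we obtain $V=0$. The gradients thus span $\mathbb R^p$, and every $\mu_i'$ is zero.

Now (11) reads $\sum_i\langle\alpha_i',R_i\varphi Y\rangle=0$ for all $\varphi\in\mathcal A$. By Lemma 3 and the spanning property of $R$, every $\alpha_i'$ is zero. Hence $M'=0$. ∎

The pulses above are a device of the proof. Part (a) of the next theorem shows that they need not occur in the data.

*Theorem 2:* Let $w$ be bounded.

(a) The closure in $\mathcal E$ of the set of pairs $(a,G)$ produced by D1 data is exactly $\mathcal V_w$.

(b) If $d\ge2$, then for every $(a,G)\in\mathcal V_w$ there is a sequence of D2 data whose moments (5) converge to $(a,G,\Sigma_\nu,Q_\nu)$, with all derivatives, uniformly on compact sets.

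*Proof:* (a) These pairs form a linear subspace of $\mathcal V_w$. Let $\Lambda$ be a continuous linear functional on $\mathcal E$ that annihilates them. Then $\Lambda(\Psi(t))$ is a continuous function of the input history in $(\operatorname{supp}\nu)^{\mathbb N}$, and it is orthogonal to every polynomial. By the Stone–Weierstrass theorem it vanishes on that set.

For any $r$, this function is real analytic in the latest $r+1$ inputs on all of $\mathbb R^{d(r+1)}$. Since $\operatorname{supp}\nu$ has interior, it vanishes for arbitrary values of those inputs. Take them to be $s\mathbf e_1$ followed by a word $\omega$, and let $s\to\infty$. At the pulse, $h\to\mathbf 1$ and $D\to0$ exponentially, with all $W$-derivatives. Every term of (2) from the pulse or earlier contains this $D$. Hence $\Psi(t)\to\Psi_\omega$ in $\mathcal E$, and $\Lambda(\Psi_\omega)=0$. By Theorem 1, $\Lambda$ annihilates $\mathcal V_w$. The Hahn–Banach theorem gives (a).

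(b) By Theorem 1 we may assume that $(a,G)=\sum_lr_l\Psi_{\omega_l}$ is a finite sum over nonempty words. Use the letters $\Pi(\xi)=s^2\mathbf e_1+s\xi\mathbf e_2$ and the teacher $\beta^*=s^{-2}$, $c^*=s$. Consider a periodic input made of such letters and of letters independent of $s$. The argument of the teacher's activation is $O(1/s)$, so

$$y^\circ(t)=s^{-1}\sum_{j\ge0}\lambda^ju_2(t-j)+O(s^{-2}).$$

In the limit $s\to\infty$, we have $y^\circ(t)=\lambda y^\circ(t-1)+\xi$ at $\Pi(\xi)$, and $y^\circ(t)=\lambda y^\circ(t-1)$ at other letters. As in (a), the trained network is reset to $\Psi=(\mathbf 1,0)$ at $\Pi(\xi)$, whatever the value of $\xi$.

For a word $\omega$ of length $r$, define the *episode* $(\omega,\xi)$ as

$$\Pi(\xi),\ \omega,\ \Pi(-\lambda^{r+1}\xi).$$

If it starts with $y^\circ=0$, it ends with $y^\circ=0$. Its contribution to $\sum_ty^\circ(t)\Psi(t)$ is $\xi\sum_{j=0}^r\lambda^j\Psi_{\omega[j]}$, where $\omega[j]$ is the prefix of length $j$ and $\Psi_{\omega[0]}=(\mathbf 1,0)$. The episodes $(\omega,\xi)$ and $(\omega[r-1],-\xi)$ together therefore contribute $\xi\lambda^r\Psi_\omega$.

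Form one period from such a pair of episodes for each $\omega_l$, followed by a long typical sample from $\nu$. On that sample $y^\circ=0$ in the limit. If the period has length $n_*$, take $\xi_l=n_*r_l\lambda^{-|\omega_l|}$. The limiting pair is then exactly $(a,G)$.

The limiting contributions of the episodes to $\Sigma$ and $Q$ do not depend on the $\xi_l$ and are $O(1/n_*)$. By the ergodic theorem and equicontinuity of the $W$-derivatives, $(\Sigma,Q)\to(\Sigma_\nu,Q_\nu)$ as the sample grows. Choose the sample first, and then choose $s$ large. ∎

*Remark 1:*

- The function $a$ determines the loss up to a constant, while $G$ determines the motion of the hidden weights. For type 2, the two can be prescribed independently, up to arbitrarily small error.
- The classification is discontinuous in $w$. Changing one $w_j$ of RTRL with $j\ge1$, by any nonzero amount, enlarges $\mathcal V_w$ from the gradient pairs to all of $\mathcal E$.

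### C. Realization by the Online Algorithm

Let $v$ be a smooth vector field on $\Omega$ with flow $\phi_\tau$. A compact set $N\subset\Omega$ is *trapping* if $\phi_\tau(N)\subset\operatorname{int}N$ for all $\tau>0$.

Call the learning rates *$\eta_0$-small* if they are deterministic, positive, and nonincreasing, with $\sum\eta(t)=\infty$ and $\sum\eta(t)^2\le\eta_0^2$. For D2 data the last condition is replaced by $\eta(0)\le\eta_0$, which allows constant rates.

*Theorem 3:* Let $w$ be bounded and not constant. Let $N$ be trapping for $v$, and let $T,\varepsilon>0$. Choose one of the kinds D1, D2 (if $d\ge2$), or D3 (if $d=1$). Then there are data of that kind, with a scale $\rho>0$, and constants $\Delta,\eta_0>0$ with the following property.

Take any $\eta_0$-small learning rates, and put $\tau(t)=\rho^2\sum_{s<t}\eta(s)$. With probability at least $1-\varepsilon$, and surely for D2, every run of (3) with

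$$W(0)\in N,\qquad \|c(0)\|\le\rho,\qquad h(-1)\in[-1,1]^m,$$

and with errors altered by at most $\Delta$, has bounded weights and keeps $W(t)$ in a fixed compact subset of $\Omega$ within distance $\varepsilon$ of $N$. Moreover,

$$\big\|W(t')-\phi_{\tau(t')-\tau(t)}(W(t))\big\|\le\varepsilon\quad\text{whenever }0\le\tau(t')-\tau(t)\le T.\tag{12}$$

*Proof:* *Step 1 (a model field).* Assume $T\ge2$. Let $K\subset\Omega$ be a compact neighborhood of $N$, and write $\Sigma=\Sigma_\nu$ and $Q=Q_\nu$.

If $q^T\Sigma q=0$, then $q^Th(t)$ vanishes on all input histories in the support. Varying the latest input and applying Lemma 1 gives $q=0$. Hence $\Sigma$ has eigenvalues at least some $\kappa_0>0$ on $K$.

Put $a^\circ=\Sigma\mathbf 1$ and $G^\circ=w_1\partial a^\circ+L$, with $L$ local. For a local $L$, the matrix $L^T\mathbf 1$ can be prescribed freely, row by row. Choose it so that $(G^\circ)^T\mathbf 1=v+Q(\mathbf 1)$. Since $w$ has type 1 or 2, $(a^\circ,G^\circ)\in\mathcal V_w$.

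Write $c=\rho\tilde c$ and $\theta=(\tilde c,W)$, and let $\mathcal K=\{\|\tilde c-\mathbf 1\|\le\sqrt m+2\}\times K$. The field (6) of $(a^\circ,G^\circ)$, evaluated at $\theta$, is $F=(F_c,F_W)$, where

$$F_c=-\Sigma(W)(\tilde c-\mathbf 1),\qquad \|F_W-v(W)\|\le C\|\tilde c-\mathbf 1\|\quad\text{on }\mathcal K.\tag{13}$$

Constants denoted by $C$ will not depend on the accuracy $\delta$ chosen next.

*Step 2 (choice of data).* Let $0<\delta<1$. By Theorem 2, choose $(u,y^\circ)$ whose field (6) is within $\delta$ of $F$ on $\mathcal K$. For D3, use the polynomial obtained for D1. Let

$$\Phi(t;\theta)=\rho^{-1}e(t)\,g'(c^Th(t))\,\big(h(t),\,S(t)^T\tilde c\big),$$

computed in steady state with frozen $\theta$. With frozen quantities, (3) changes $\tilde c$ by $\eta\Phi_c$ and $W$ by $\rho^2\eta\Phi_W$. Since $g'(0)=1$,

$$\rho^{-1}\big[g(\rho y^\circ)-g(\rho\tilde c^Th)\big]g'(\rho\tilde c^Th)=y^\circ-\tilde c^Th+O(\rho).$$

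For D3, the extra term $\zeta(t+1)-g(0)$ has mean zero and is independent of $\Psi(t)$. Also $u=\zeta+O(\rho)$, which changes $\Psi$ by $O(\rho)$. In all three cases we can therefore fix $\rho\le\delta$ so that $\|\mathbb E\Phi-F\|\le2\delta$ on $\mathcal K$.

*Step 3 (averaging).* Write the actual increments of $\tilde c$ and $W$ as $\eta(F_c+r_c)$ and $\rho^2\eta(F_W+r_W)$, and put $r=(r_c,r_W)$. We claim that, for small $\Delta$ and $\eta_0$, and with the stated probability,

$$\Big\|\sum_{s=t}^{t'-1}\eta(s)r(s)\Big\|\le C\delta\Big(1+\sum_{s=t}^{t'-1}\eta(s)\Big)\tag{14}$$

for all $t<t'$ up to and including the first exit time from $\mathcal K$.

Let $C_1$ denote constants that may depend on the data and on $\rho$. In $\mathcal K$, the function $\Phi$ is bounded and Lipschitz in $\theta$, and each step has size at most $C_1\eta_0$. By contraction, the online counterpart of $\Phi$ differs from $\Phi(t;\theta(t))$ by at most $C_1(\Delta+\eta_0+\lambda_1^t)$ for some $\lambda_1<1$. For small $\Delta$ and $\eta_0$, this difference satisfies (14), as does $\mathbb E\Phi-F$.

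To treat $\Phi-\mathbb E\Phi$, divide time into blocks of length $\ell$, and put

$$X_n=\sup_{\theta\in\mathcal K}\Big\|\frac1\ell\sum_{s=n\ell}^{(n+1)\ell-1}\Phi(s;\theta)-\mathbb E\Phi(\theta)\Big\|.$$

Freeze $\theta$ and $\eta$ at the start of each block, and discard the two incomplete blocks. Because $\eta$ is monotone, this costs at most $C_1\ell\eta_0(1+\sum_{s=t}^{t'-1}\eta(s))$. What remains is at most $\sum_n\ell\eta(n\ell)X_n$, summed over the complete blocks.

For D2, take $\ell$ to be the period, so that $X_n=0$.

For D1 and D3, the ergodic theorem and the Lipschitz bound give $\mathbb EX_n\le\delta$ for large $\ell$. By exponential forgetting, for large $\ell$ the variable $X_n$ is also within $\delta$ of a bounded function $\tilde X_n$ of the independent variables with indices in $[(n-1)\ell,(n+1)\ell]$. The $\tilde X_n$ are independent within each residue class modulo 3. Kolmogorov's maximal inequality gives

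$$\Pr\Big\{\sup_{n'}\Big|\sum_{n\le n'}\ell\eta(n\ell)(\tilde X_n-\mathbb E\tilde X_n)\Big|>\delta\Big\}\le C_1\ell^2\eta_0^2/\delta^2.$$

For small $\eta_0$, this probability is at most $\varepsilon$. Outside this event, the remaining sum is at most $2\delta+3\delta\sum_n\ell\eta(n\ell)$. Over the complete blocks, $\sum_n\ell\eta(n\ell)$ exceeds $\sum_{s=t}^{t'-1}\eta(s)$ by at most $\ell\eta_0$. This proves (14). The exceptional event does not depend on the initial conditions or on the alterations of the error.

*Step 4 (output layer).* Let $\vartheta(t)=\sum_{s<t}\eta(s)$ and $q(t)=\tilde c(t)-\mathbf 1$. Then

$$q(t+1)=q(t)-\eta(t)\Sigma(W(t))q(t)+\eta(t)r_c(t).$$

On an interval with $\vartheta(t')-\vartheta(t)\le2$, summation by parts and (14) give

$$\|q(t')\|\le e^{-\kappa_0(\vartheta(t')-\vartheta(t))}\|q(t)\|+C\delta.$$

Iterating over intervals of $\vartheta$-length between 1 and 2 yields

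$$\|q(t)\|\le(\sqrt m+1)e^{-\kappa_0\vartheta(t)}+C\delta.\tag{15}$$

For small $\delta$, the variable $\tilde c$ therefore cannot cause an exit from $\mathcal K$.

*Step 5 (hidden layer).* The transient in (15) moves $W$ by at most $C\rho^2\sum_s\eta(s)e^{-\kappa_0\vartheta(s)}\le C\delta$. Hence (13)–(15) give

$$\Big\|W(t')-W(t)-\sum_{s=t}^{t'-1}\rho^2\eta(s)\,v(W(s))\Big\|\le C\delta\,\big(1+\tau(t')-\tau(t)\big).$$

Cut off $v$ outside $K$ to make it bounded and globally Lipschitz. Gronwall's inequality gives (12) up to the exit time, with $C\delta$ in place of $\varepsilon$, where $C$ now depends on $T$.

The set $\bigcup_{1\le\tau\le2}\phi_\tau(N)$ is compact and lies in $\operatorname{int}N$. For small $\delta$, a run that is in $N$ is therefore in $N$ again after a $\tau$-interval of length between 1 and 2. In between, it stays within $C\delta$ of $N$. By induction it never exits $\mathcal K$. Flow lines starting this close to $N$ stay in $K$ for time $T$, so the cutoff has no effect. Taking $C\delta\le\varepsilon$ completes the proof. ∎

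*Remark 2:*

- The hypothesis on $w$ cannot be dropped. For constant $w$, the mean update of $W$ is $-w_0$ times the gradient of the loss, for all data.
- The theorem is consistent with the bias bounds of [8] and [9]. For window $k$, the mean update differs from the negative gradient by at most a multiple of $\|A\|^k\|c\|$ times the root-mean-square error. With a long window, a flow far from the gradient therefore requires an error that is large compared with the mean update. The weights can travel far while the relative change in the loss is small.
- D1 and D2 are noise-free, so a dead zone can exceed the noise level and still leave (12) intact. The dead zone in [5] may grow beyond $\Delta$, and the steps there are normalized. That algorithm is not covered by Theorem 3.

## IV. Examples

In all three examples, $w$ is bounded and not constant.

*Example 1 (Random Initialization):* Let $W(0)$ have any density on $\{\|A\|<1\}$, let $c(0)=0$, and let $\varepsilon>0$. Then there are data of each admissible kind, and constants $\eta_0,\Delta,d_0>0$, with the following property. For all $\eta_0$-small learning rates, with probability at least $1-\varepsilon$, the weights stay bounded, $\sup_t\|A(t)\|<1$, and

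$$\limsup_{t,t'\to\infty}\|W(t')-W(t)\|\ge d_0.$$

To prove this, note that signed permutations of the neurons act orthogonally on the weights and commute with (3). We may thus assume that $W(0)$ has a density on $\Omega$. The set $\Omega$ has finitely many components. Each is open and convex, and hence diffeomorphic to $\mathbb R^p$.

On each copy of $\mathbb R^p$, use polar coordinates $(r,\alpha)$ in the first two variables, and let $x$ denote the others. Take the smooth field

$$\dot r=r(1-r^2),\qquad\dot\alpha=1,\qquad\dot x=-x.$$

For $R>1$, the union $N$ of the sets $\{1/R\le r\le R,\ \|x\|\le R\}$ is trapping. For large $R$ it contains $W(0)$ with probability at least $1-\varepsilon/2$.

By compactness, the flow over any time in $[3,4]$ moves every point near $N$ by at least some $2d_0>0$. Apply Theorem 3 with $T=4$ and a sufficiently small accuracy below $\min(d_0,\varepsilon/2)$. Since $\tau(t)\to\infty$ with increments below 1, every $t$ has a later $t'$ with $\tau(t')-\tau(t)\in[3,4]$. For this $t'$, (12) gives $\|W(t')-W(t)\|\ge d_0$.

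With D2 data, the weights are bounded, the network is contractive, the learning rates are small, and an exact noise-free fit exists. These conditions together therefore do not imply weight convergence for any nonconstant $w$.

*Example 2 (One Neuron):* Let $m=d=1$, so that $W=(A,B,b)\in\mathbb R^3$. The Lorenz system [20] has a trapping ellipsoid. An affine change of coordinates places it in $\{0<A<0.01,\ B>0\}\subset\Omega$. Train with a window of 1000 steps. Theorem 3 supplies a scalar prediction problem on which the three hidden weights satisfy (12) for the Lorenz flow. This happens although the network forgets its state by a factor of at least 100 per step.

*Example 3 (Gradient Ascent):* Let $g$ be the identity, and use D1 data with $\rho=1$. The loss at the optimal output weights $c=\Sigma^{-1}a$ is

$$L_{\min}(W)=\tfrac12\mathbb E[y^2]-\tfrac12a^T\Sigma^{-1}a.$$

For $a=a^\circ=\Sigma\mathbf 1$, its gradient is $v=-\frac12\nabla(\mathbf 1^T\Sigma\mathbf 1)$. This field is not identically zero, because $\mathbf 1^T\Sigma\mathbf 1$ is less than $m^2$ and tends to $m^2$ as all biases grow.

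Construct $G^\circ$ for this $v$ as in the proof of Theorem 3, and apply Theorem 2(a). On any given compact subset of $\Omega$, the mean hidden-layer update at the optimal $c$ is then as close as desired to $+\nabla L_{\min}$. On such data, the hidden layer is trained in the direction of steepest ascent, up to that error.

## V. Conclusion

For single-output tanh ENs with generic contractive weights, we have classified the mean updates of all bounded lag-weighted training rules. Equal lag weights give a multiple of the gradient. Every other choice, including EBP, every fixed window, and every discounted trace, can be made to follow an arbitrary flow in a trapping region, given suitable data, small initial output weights, and small learning rates. A weight convergence theorem for such a rule therefore needs further assumptions on the data or the initial weights, or a mechanism such as a growing window or a sufficiently wide dead zone.

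Our proofs give no bound on the degree of the target polynomial or on the period and amplitude of the D2 input, and they use real-valued inputs. Quantitative bounds, and the corresponding classification for inputs from a finite alphabet, remain open.
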